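# The Information Capacity of Discretized HiPPO-LegS on Quantized Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The HiPPO-LegS memory unit compresses a sequence of length $n$ into a state of dimension $N$. We study how much information this state holds when the sequence takes values in a fixed set $\{0,\dots,Q-1\}$ and any of the five standard discretizations is run in exact arithmetic. If $n=N^{\alpha+o(1)}$ with $\alpha>2$, then the logarithm of the number of reachable states, and the entropy of the state under any fixed nonconstant i.i.d. input law, are both asymptotic to

$$\frac{N^2\log N}{2(\alpha-1)\log\frac{(\alpha-1)^2}{\alpha(\alpha-2)}}.$$

This is strictly less than a volume count predicts. We also give a polynomial-time decoder that recovers an entire i.i.d. input with high probability when $N\le n\le c_0N^2\log N/(\log\log N)^5$. No decoder can do so when $n\ge\varepsilon N^2\log N$, for any fixed $\varepsilon>0$. In particular, $o(\sqrt n)$ exact coordinates suffice to recall a random sequence.

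## 1 Introduction

State space models pass a long sequence through a recurrent state of fixed dimension, so they can recall only what that state retains. Their prototype is the HiPPO-LegS ODE of Gu et al. [11],

$$c'(t)=-\frac1tAc(t)+\frac1tBf(t),\tag{1}$$

whose solution lists the first $N$ Legendre coefficients of $f$ on $[0,t]$. It has no sliding window and is meant to keep the whole history. Park, Suh, Hong and Ryu [13] proved that (1) is well posed and that five discretizations of it converge for fixed $N$. They did so by showing that each discretization is a quadrature rule whose interior weights are polynomials of degree less than $N$.

Convergence says what the state approximates, but not how much it remembers. Inputs such as digitized audio or pixel streams take finitely many values and need not be samples of a regular function. How much information about such an input does the state hold? How long an input can be read back from it?

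The polynomial weights turn these into questions of arithmetic, because the state produced by $x_0,\dots,x_{n-1}$ is equivalent to the power sums $\sum_lx_ll^j$ with $j<N$. For $n=N^\alpha$ and $\alpha>2$, the volume of the region containing these sums suggests a capacity of $\frac{\alpha-1}{2}N^2\log N$.

This prediction fails for every $\alpha>2$. To see one cause, note that the power sums fix $\sum_l(-1)^lx_l$ modulo $2^N$, while this sum is at most $Qn$ in size. So most lattice points of the region are never reached, and a memory designed for low frequencies stores the highest frequency exactly. The same happens at many other roots of unity, and these effects reinforce one another. We compute their total to leading order.

**Contributions.** For a fixed alphabet, exact arithmetic and each of the five discretizations, we obtain the following.

1. We find the capacity, with its leading constant, for all lengths $n=N^{\alpha+o(1)}$ with $\alpha>2$. Every fixed nonconstant i.i.d. source attains it (Theorem 1).
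2. We locate the largest length at which an i.i.d. input can be recalled exactly, within a factor $O((\log\log N)^5)$. The decoder runs in polynomial time (Theorem 2).

### 1.1 Related works

**Memory of state space models.** The guarantees in [11] bound the reconstruction error for Lipschitz or smooth inputs, and those in [13] keep $N$ fixed. Discretized LegS is also used as a compressive recurrent memory [16]. General limits on copying and recall in terms of the number of bits in the state appear in [12, 17]. They do not say how much information a particular recurrence stores.

**Sequences with equal power sums.** Two inputs have the same state exactly when their difference is a polynomial with an $N$-fold zero at $1$. The pigeonhole argument of Bloch and Pólya [4] produces such pairs for $n\ge CN^2\log N$. Borwein, Erdélyi and Kós [6] exclude them for $n\le cN^2$ by isolating an extreme coefficient with a linear functional; see also [9]. Our decoder ends with a step of this kind. To our knowledge, $n\le cN^2$ was also the best guarantee for random inputs. For fixed $N$, Freiman and Litsyn [10] count the sign sequences whose power sums vanish.

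**Origins of the methods.** A high-order zero at $1$ forces an integer polynomial of small height to vanish at other roots of unity. This observation is used by Bombieri and Vaaler [5] and by Borwein and Mossinghoff [7]; see also Amoroso [2]. We iterate it along a weighted divisibility graph, which is related to the von Mangoldt chains of [1]. Bounding the entropy of an algebraic random walk by Gaussian smoothing is an idea of Breuillard and Varjú [8]. We combine it with Lindeberg replacement and a weak-signal expansion of the type in [14].

## 2 Problem setting and preliminaries

In (1), $B_j=\sqrt{2j-1}$, and $A$ is lower triangular with $A_{ii}=i$ and $A_{ij}=B_iB_j$ for $i>j$. Logarithms are natural.

**Numerical discretization methods.** We consider the five recurrences of [13]. At $k=0$, terms containing $1/k$ are dropped and $E_0=0$.

- Forward Euler: $c^{k+1}=(I-\frac Ak)c^k+\frac1kBf^k$.
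- Backward Euler: $(I+\frac A{k+1})c^{k+1}=c^k+\frac1{k+1}Bf^{k+1}$.
- Bilinear: $(I+\frac A{2k+2})c^{k+1}=(I-\frac A{2k})c^k+B(\frac{f^k}{2k}+\frac{f^{k+1}}{2k+2})$.
- Approximate bilinear: $(I+\frac A{2k+2})c^{k+1}=(I-\frac A{2k+2})c^k+\frac1{k+1}Bf^{k+1}$.
- Zero-order hold: $c^{k+1}=E_kc^k+(I-E_k)A^{-1}Bf^k$, where $E_k=(\frac k{k+1})^A$.

**Quantized inputs.** Fix $Q\ge2$ and let $n\ge N$. Given $x\in\{0,\dots,Q-1\}^n$, we start from $c^0=0$, feed in

$$(f^0,\dots,f^{n+1})=(0,x_0,\dots,x_{n-1},0),$$

and call $c^{n+1}$ the *state* of $x$. The two zeros remove the different endpoint conventions of the methods. We write $X(z)=\sum_{l<n}x_lz^l$.

Let $\mathcal M(N,n)$ be the number of distinct states. We also fix a law on $\{0,\dots,Q-1\}$ that is not a point mass. Let $\mathcal H(N,n)$ be the Shannon entropy of the state when the $x_l$ are independent with this law. Thus $\mathcal H\le\log\mathcal M$.

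**Lemma 1.** *For each method, the numbers $c_j^{n+1}/\sqrt{2j-1}$ are rational. They determine, and are determined by, the remainder $X\bmod(z-1)^N$. Both conversions take polynomial time.*

*Proof.* Let $y_i$ be the output of the same method with $(A,B)$ replaced by the scalars $(i,1)$. Diagonalizing $A$ as in [13, proof of Corollary 1] gives

$$c^{n+1}_j=\sqrt{2j-1}\sum_{i\le j}p_{ji}y_i,$$

where $\sum_ip_{ji}t^{i-1}$ is the shifted Legendre polynomial of degree $j-1$. This triangular system has integer coefficients $p_{ji}$ and is invertible.

Write $(a)_i=a(a+1)\cdots(a+i-1)$. Telescoping the scalar recurrences, as in [13, Lemma 5], gives $y_i=\sum_{l=1}^nw_i(l)f^l$. In the order listed above, $w_i(l)$ equals

$$\frac{(l+1-i)_{i-1}}{(n+1-i)_i},\quad\frac{(l+1)_{i-1}}{(n+2)_i},\quad\frac{(n+1)(l+1-\frac i2)_{i-1}}{(n+1-\frac i2)_{i+1}},\quad\frac{(l+1-\frac i2)_{i-1}}{(n+2-\frac i2)_i},\quad\frac{(l+1)^i-l^i}{i(n+1)^i}.$$

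Each has degree exactly $i-1$ in $l$. So another invertible triangular system relates the $y_i$ to the numbers $X^{(j)}(1)/j!=\sum_lx_l\binom lj$ for $j<N$. ∎

**Cyclotomic polynomials.** Let $\Phi_q$ be the $q$-th cyclotomic polynomial, of degree $\varphi(q)$. The letter $p$ denotes a prime. For squarefree $q<q'$, the resultant satisfies $|\mathrm{Res}(\Phi_q,\Phi_{q'})|=p^{\varphi(q)}$ if $q'=qp$, and has absolute value $1$ otherwise [3]. The discriminant satisfies

$$\log|\mathrm{disc}\,\Phi_q|=\varphi(q)(\log q-\omega_q),\qquad\omega_q=\sum_{p\mid q}\frac{\log p}{p-1}.$$

We use Mertens' estimates:

$$\sum_{p\le y}\frac{\log p}{p-1}=\log y+O(1),\qquad\sum_{p\le y}\frac1p=\log\log y+O(1),\qquad\prod_{p\le y}\frac p{p-1}\asymp\log y.$$

**Toeplitz determinants.** For a weight $w\ge0$ on the unit circle, let $D_r(w)$ be the Gram determinant of $1,\dots,z^{r-1}$ in $L^2(w\,d\theta/2\pi)$, with $D_0=1$. It is monotone in $w$. For $w=\prod_i|1-u_iz|^2$ with all $|u_i|<1$, it is nondecreasing in $r$, and the strong Szegő theorem [15, Chapter 6] gives

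$$D_r(w)\le\lim_{r'\to\infty}D_{r'}(w)=\prod_{i,j}|1-u_i\bar u_j|^{-1}.\tag{2}$$

**Asymptotic conventions.** We let $N\to\infty$ and put $L=\log N$ and $K=N/L^{10}$. In Sections 3 and 4, all lengths are at most a fixed power of $N$. Constants may depend on that power, on $Q$ and on the input law.

## 3 LegS remembers derivatives at roots of unity

In this section, we show that the state determines $X$ modulo a much larger polynomial than $(z-1)^N$. The multiplicities of its roots are governed by a network on the integers.

### 3.1 The divisibility network

Let $\mathcal S$ be the set of odd squarefree $q\le K$. For functions on $\mathcal S$, put $\langle f,g\rangle=\sum_qf(q)g(q)/\varphi(q)$. Then $\langle1,1\rangle\asymp L$, since this sum lies between $\sum_{k\le K,\ k\text{ odd}}1/k$ and $\prod_{p\le K}p/(p-1)$. Define the self-adjoint operator

$$(Wg)(q)=\sum_{p\mid q}g(q/p)\log p+\sum_{p:\,qp\in\mathcal S}g(qp)\frac{\log p}{p-1}.$$

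Splitting the primes at $L$ shows that $\omega_q=O(\log L)$. Hence, uniformly in $q$,

$$(W1)(q)=\log q+\log(K/q)+O(1+\omega_q)=L+O(\log L).\tag{3}$$

In particular, $\|W\|\le L+O(\log L)$. The Laplacian $\mathcal Dg=(W1)g-Wg$ satisfies

$$\langle g,\mathcal Dg\rangle=\sum_q\sum_{p\mid q}\frac{\log p}{\varphi(q)}\big(g(q)-g(q/p)\big)^2.$$

For $\kappa>0$, define

$$\mathrm{cap}(\kappa)=\min\{\langle g,(\kappa+\mathcal D)g\rangle:\ g(1)=1\},$$

and let $g_\kappa$ be the minimizer. Truncation shows that $0\le g_\kappa\le1$. If $\delta$ is the indicator of $q=1$, then

$$(\kappa+\mathcal D)g_\kappa=\mathrm{cap}(\kappa)\,\delta.\tag{4}$$

The function $\mathrm{cap}$ is nondecreasing. Using $\delta$ and $g_\kappa$ as test functions gives

$$\mathrm{cap}(\kappa)\le\kappa+O(L),\qquad\mathrm{cap}(\kappa+t)\le\mathrm{cap}(\kappa)+t\|g_\kappa\|^2\quad(t\ge0).\tag{5}$$

We also have a *maximum principle*: if $u(1)\ge1$ and $(\kappa+\mathcal D)u\ge0$, then $u\ge g_\kappa$. Otherwise $u-g_\kappa$ has a negative minimum at some $q\ne1$, where $(\kappa+\mathcal D)(u-g_\kappa)<0$. This contradicts (4).

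**Lemma 2 (Capacity of the network).** *Fix $s>1$. If $\kappa=(s-1+o(1))L$, then*

$$\frac{\mathrm{cap}(\kappa)}L\longrightarrow\Big(s\log\frac{s^2}{s^2-1}\Big)^{-1}.$$

*Consequently, $\mathrm{cap}(\kappa)=o(L)$ whenever $\kappa=o(L)$.*

*Proof.* Put $\ell=\log K\sim L$. By (3), the operator $(\kappa+\mathcal D)/\ell$ differs from $s-W/\ell$ by $o(1)$ in norm. So (4) gives

$$\frac\ell{\mathrm{cap}(\kappa)}=\sum_{j\ge0}s^{-j-1}\big((W/\ell)^j\delta\big)(1)+o(1).\tag{6}$$

The series is dominated by a fixed geometric series, because $\|W/\ell\|\le1+o(1)$.

We first identify the limit of each term. Consider finite tuples $y=(y_1,\dots,y_r)$ of nonnegative numbers with $u=1-\sum_iy_i\ge0$. On bounded functions of such tuples, define

$$(\mathcal Wf)(y)=\sum_iy_if(y\setminus y_i)+\int_0^uf(y,y')\,dy'.$$

This operator has norm $1$ in the supremum norm.

The number $(W^j\delta)(1)$ is a sum over closed walks from $1$, and vanishes for odd $j$. A walk is given by $j/2$ odd primes and one of finitely many orders in which to insert and remove them. Each prime contributes the factor $\frac{\log p}{p-1}\cdot\log p$. Primes present at the same time must be distinct and have product at most $K$.

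By Mertens' estimate, the measure with mass $\frac{\log p}{(p-1)\ell}$ at $\frac{\log p}\ell$ converges weakly to Lebesgue measure on $[0,1]$. The regions defined by the constraints have boundaries of measure zero. Therefore

$$\big((W/\ell)^j\delta\big)(1)\longrightarrow(\mathcal W^j\delta_\emptyset)(\emptyset),$$

where $\delta_\emptyset$ is the indicator of the empty tuple.

We now compute $e^{t\mathcal W}\delta_\emptyset$. Put $U_t(y)=\prod_i(1-e^{-ty_i})$ and $V_t(y)=e^{-tu}U_t(y)$. The sum and the integral in $\mathcal WU_t$ equal $(1-u)U_t+\partial_tU_t$ and $uU_t-(U_t-V_t)/t$. Those in $\mathcal WV_t$ equal $e^{-tu}\partial_tU_t$ and $(U_t-V_t)/t-uV_t$. Hence

$$\mathcal WU_t=U_t+\partial_tU_t-\frac{U_t-V_t}t,\qquad\mathcal WV_t=\partial_tV_t+\frac{U_t-V_t}t.$$

Let $\sigma(t)=\int_0^1ve^{tv}dv$ and $\tau(t)=\int_0^1(1-v)e^{tv}dv$. Then $\sigma'+\tau'=\sigma$, and integration by parts gives $\tau'=(\sigma-\tau)/t$. So $f_t=\sigma U_t+\tau V_t$ satisfies

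$$\partial_tf_t=\mathcal Wf_t,\qquad f_0=\delta_\emptyset,\qquad0\le f_t\le e^t\quad(t\ge0).$$

Iterating the integral form of this equation shows that $f_t=e^{t\mathcal W}\delta_\emptyset$. Finally,

$$f_t(\emptyset)=\sigma(t)+e^{-t}\tau(t)=\int_{-1}^1|v|e^{tv}\,dv,$$

so $(\mathcal W^{2i}\delta_\emptyset)(\emptyset)=1/(i+1)$. Thus (6) tends to

$$\sum_{i\ge0}\frac{s^{-2i-1}}{i+1}=s\log\frac{s^2}{s^2-1}.$$

The last assertion follows from monotonicity by letting $s\downarrow1$. ∎

### 3.2 Lifting the state

A *modulus* is a product $F=\prod_{q\in\mathcal S}\Phi_q^{m_q}$ with integers $m_q\ge0$ and $m_1\ge N$. Its *profile* is $g(q)=\varphi(q)m_q/N$. For a primitive $q$-th root of unity $\zeta$, write $m_\zeta=m_q$ and

$$\beta_\zeta=\frac{F^{(m_q)}(\zeta)}{m_q!}=\prod_{\zeta'\ne\zeta}(\zeta-\zeta')^{m_{\zeta'}}\in\mathbb Z[\zeta],\qquad a_q=\frac{\log|\mathrm{Norm}\,\beta_\zeta|}{\varphi(q)}.$$

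For a sufficiently large absolute constant $C_0$, put

$$\kappa(k)=\max\{0,\log(k/N^2)\}+C_0\log L.$$

Expressions of the form $m\log(k/m)$ are read as $0$ when $m=0$.

**Lemma 3.** *For every modulus, every $q\in\mathcal S$ and every $k\ge1$,*

$$\frac{\varphi(q)}N\Big(m_q\log\frac{ek}{m_q}-a_q\Big)\le\big((\kappa(k)+\mathcal D)g\big)(q)+L^{-9}.$$

*Proof.* The formulas for resultants and discriminants give

$$a_q=m_q(\log q-\omega_q)+\sum_{p:\,qp\in\mathcal S}m_{qp}\log p+\sum_{p\mid q}m_{q/p}\frac{\log p}{p-1}.$$

That is, $\varphi(q)a_q/N=g(q)(\log q-\omega_q)+(Wg)(q)$. Since $\varphi(q)\le q$ and $g\log(L^{-9}/g)\le L^{-9}$, we also have

$$\frac{\varphi(q)}Nm_q\log\frac{ek}{m_q}\le g(q)\Big(\log\frac{ekq}N+9\log L\Big)+L^{-9}.$$

Subtract, substitute $-Wg=\mathcal Dg-(W1)g$, and use (3). ∎

Let $F_k$ be the modulus with $m_1=N$ and

$$m_q=\Big\lfloor\frac N{\varphi(q)}\max\{0,\ g_{\kappa(k)}(q)-L^{-5}\}\Big\rfloor\qquad(q>1).$$

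Its profile satisfies $0\le g_{\kappa(k)}-g\le2L^{-5}$. Therefore

$$\deg F_k\le NK=N^2L^{-10},\qquad\sum_\zeta m_\zeta(m_\zeta-1)=N^2\big(\|g_{\kappa(k)}\|^2+O(L^{-4})\big).\tag{7}$$

**Lemma 4 (Lifting).** *For $k\ge N$, there is a modulus $\widetilde F$, depending only on $N,k,Q$, such that either $\deg\widetilde F\ge k$ or $F_k\mid\widetilde F$, with the following property. For every $X$ of degree less than $k$ with coefficients in $\{0,\dots,Q-1\}$, one can compute $\widetilde F$ and $X\bmod\widetilde F$ from $X\bmod(z-1)^N$ in time polynomial in $k$.*

*In particular, $X\bmod(z-1)^N$ and $X\bmod F_k$ determine each other.*

*Proof.* Suppose that $R=X\bmod F$ is known for a modulus $F$ of degree less than $k$. Write $X=R+FY$ with $Y\in\mathbb Z[z]$. Fix $q\in\mathcal S$ and a primitive $q$-th root $\zeta$, and let $M_q$ be the largest integer dividing $\beta_\zeta$ in $\mathbb Z[\zeta]$.

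We claim that $e^{a_q}\le qM_q$. Every Galois conjugate of a difference $\zeta-\zeta'$ is a unit multiple of it, so the ideal $(\beta_\zeta)$ is Galois invariant. All prime ideals over a given $p$ therefore occur in it with one exponent $e_p$. If $r_p$ is the ramification index, then

$$e^{a_q}=\prod_pp^{e_p/r_p},\qquad M_q=\prod_pp^{\lfloor e_p/r_p\rfloor}.$$

Since $r_p=1$ for $p\nmid q$, the claim follows.

Put $j=m_q$ and

$$\xi=\frac{X^{(j)}(\zeta)}{j!}=\frac{R^{(j)}(\zeta)}{j!}+\beta_\zeta Y(\zeta).$$

The integers $\mathrm{Tr}(\zeta^i\xi)$, for $0\le i<\varphi(q)$, are known modulo $M_q$. Their absolute values are at most $qkQ\binom kj$. Hence they are known exactly if

$$M_q>2qkQ\binom k{m_q}.\tag{8}$$

In that case they give $\xi$, then $Y(\zeta)$, and thus $X\bmod F\Phi_q$.

Start from $F=(z-1)^N$. As long as $\deg F<k$ and some $q$ satisfies (8), multiply $F$ by $\Phi_q$ for the least such $q$. Let $\widetilde F$ be the result. It does not depend on $X$. There are at most $k$ steps, and each uses exact linear algebra on numbers of polynomial bit length.

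Suppose that $\deg\widetilde F<k$. Then (8) fails for all $q$, so

$$a_q\le\log(2K^2kQ)+m_q\log(ek/m_q).$$

Since $\log(2K^2kQ)=O(L)$ and $\varphi(q)/N\le L^{-10}$, Lemma 3 shows that the profile $\tilde g$ of $\widetilde F$ satisfies $(\kappa(k)+\mathcal D)\tilde g\ge-O(L^{-9})$. The maximum principle applied to $\tilde g+L^{-5}$ gives $\tilde g\ge g_{\kappa(k)}-L^{-5}$. Hence $F_k\mid\widetilde F$.

If instead $\deg\widetilde F\ge k$, then $X$ itself is known. ∎

### 3.3 Gram determinants

Let $F$ be a modulus of degree $d$, and let $v_l\in\mathbb Z^d$ be the coefficient vector of $z^l\bmod F$. For $k\ge d$, put

$$\Sigma_k=\sum_{l<k}v_lv_l^{\mathsf T},\qquad\Delta_k=\det\Sigma_k.$$

Note that $\Delta_d=1$. Polynomials are given the Euclidean norm of their coefficients.

**Lemma 5.** *Let $k\ge d$.*

*(i) The ratio $\Delta_{k+1}/\Delta_k=1+v_k^{\mathsf T}\Sigma_k^{-1}v_k$ is the least squared norm of a real monic multiple of $F$ of degree $k$. It is nonincreasing in $k$.*

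*(ii) $\log(\Delta_{2k}/\Delta_k)\ge\log2\cdot\sum_\zeta m_\zeta(m_\zeta-1)$.*

*(iii) If $F=F_k$, then $\log\Delta_k\le N^2(\mathrm{cap}(\kappa(k))+o(1))$.*

*Proof.* (i) The matrix with columns $v_0,\dots,v_{k-1}$ has the form $[I\ \ E]$. Its integer kernel has as a basis the columns of $\binom{-E}{I}$, whose Gram determinant is

$$\det(I+E^{\mathsf T}E)=\det(I+EE^{\mathsf T})=\Delta_k.$$

Another basis is $F,zF,\dots,z^{k-d-1}F$. Thus $\Delta_k=D_{k-d}(|F|^2)$. The ratio $\Delta_{k+1}/\Delta_k$ is then the squared distance from $z^{k-d}F$ to the span of the earlier shifts, which is the stated minimum. Multiplying a minimizer by $z$ proves monotonicity. The other expression for the ratio is the matrix determinant lemma.

(ii) Squaring permutes the primitive $q$-th roots of unity for odd $q$. So $P(z)\mapsto P(z^2)$ induces a linear map $T$ on polynomials modulo $F$.

The first $m_\zeta$ Taylor coefficients of $P(z^2)$ at $\zeta$ are a triangular function of those of $P$ at $\zeta^2$, with diagonal entries $(2\zeta)^j$ for $0\le j<m_\zeta$. Hence $|\det T|^2=2^{\sum m_\zeta(m_\zeta-1)}$. Since $v_{2l}=Tv_l$, we have $\Sigma_{2k}\succeq T\Sigma_kT^{\mathsf T}$, which proves (ii).

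(iii) Put $\epsilon_\zeta=m_\zeta/k$. For $|z|=1$ and $\epsilon>0$, we have $|1-e^{-\epsilon}z|\ge e^{-\epsilon/2}|1-z|$. So on the unit circle,

$$|F(z)|^2\le e^{\sum m_\zeta\epsilon_\zeta}\prod_\zeta|1-e^{-\epsilon_\zeta}\bar\zeta z|^{2m_\zeta}.$$

Apply (2) with $r=k-d$. Each factor $|1-e^{-\epsilon_\zeta-\epsilon_{\zeta'}}\bar\zeta\zeta'|$ with $\zeta\ne\zeta'$ is at least $e^{-(\epsilon_\zeta+\epsilon_{\zeta'})/2}|\zeta-\zeta'|$. For $\zeta=\zeta'$, it is at least $e^{-\epsilon_\zeta}\epsilon_\zeta$. We obtain

$$\begin{aligned}\log\Delta_k&\le(r+d)\sum_\zeta m_\zeta\epsilon_\zeta+\sum_\zeta m_\zeta^2\log\frac k{m_\zeta}-\sum_{\zeta\ne\zeta'}m_\zeta m_{\zeta'}\log|\zeta-\zeta'|\\&=\sum_q\varphi(q)m_q\Big(m_q\log\frac{ek}{m_q}-a_q\Big).\end{aligned}$$

By Lemma 3, this is at most $N^2(\langle g,(\kappa(k)+\mathcal D)g\rangle+O(L^{-8}))$.

The function $g-g_{\kappa(k)}$ vanishes at $1$ and has squared norm $O(L^{-9})$. The operator $\kappa(k)+\mathcal D$ has norm $O(L)$. By (4), the quadratic form therefore equals $\mathrm{cap}(\kappa(k))+O(L^{-8})$. ∎

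## 4 Capacity of LegS discretization schemes

In this section, we determine the capacity for lengths beyond $N^2$. For $n=N^{\alpha+o(1)}$ with $1<\alpha<2$, nothing is lost, by [6].

**Theorem 1 (Information capacity).** *Fix $Q\ge2$, a nonconstant input law on $\{0,\dots,Q-1\}$, and $\alpha>2$. Let $N\to\infty$ with $n=N^{\alpha+o(1)}$. Then, for each of the five methods in exact arithmetic,*

$$\mathcal H(N,n)\sim\log\mathcal M(N,n)\sim\Gamma(\alpha)\,N^2\log N,\qquad\Gamma(\alpha)=\frac1{2(\alpha-1)\log\frac{(\alpha-1)^2}{\alpha(\alpha-2)}}.$$

The upper bound comes from counting remainders modulo $F_n$. For the lower bound, we follow the entropy as the length doubles, using a different modulus at each scale. The next lemma lets us replace the inputs by Gaussians one at a time. We write $H$ for Shannon entropy, $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information.

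**Lemma 6.** *Let $U,Z,\xi$ be independent. Suppose that $U\in\mathbb R^d$ takes finitely many values and that $Z$ is a centered Gaussian with covariance $\Sigma\succ0$. Suppose that $\xi$ has mean $0$ and variance $1$, and is either bounded or Gaussian. If $v\ne0$ and $t=(v^{\mathsf T}\Sigma^{-1}v)^{1/2}\le1/10$, then*

$$h(U+Z+\xi v)-h(U+Z)=\tfrac12Jt^2+O(t^3),$$

*where $J$ does not depend on the law of $\xi$, and the implied constant depends only on that law.*

*Proof.* Let $f$ be the density of $V=U+Z$. The variable $\eta=v^{\mathsf T}\Sigma^{-1}Z/t$ is standard normal, and

$$\rho_a(y):=\frac{f(y-av)}{f(y)}=\mathbb E\big[e^{at\eta-a^2t^2/2}\,\big|\,V=y\big].$$

Put $\bar\rho(y)=\mathbb E\rho_\xi(y)$ and $\psi(u)=u\log u-u+1$. Writing mutual information as a difference of relative entropies with respect to $f$ gives

$$h(V+\xi v)-h(V)=I(\xi;V+\xi v)=\mathbb E\psi(\rho_\xi(V))-\mathbb E\psi(\bar\rho(V)).$$

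By Taylor's theorem, $e^{\xi t\eta-\xi^2t^2/2}=1+t\xi\eta+O(t^2)$ in $L^3$. Indeed, the remainder is at most $t^2e^{|\xi\eta|/10}$ times a fixed polynomial in $|\xi|$ and $|\eta|$. Conditional expectation contracts $L^3$, so in that norm

$$\rho_\xi(V)=1+t\xi\,\mathbb E[\eta\mid V]+O(t^2),\qquad\bar\rho(V)=1+O(t^2).$$

Since $\psi(u)=\frac12(u-1)^2+O(|u-1|^3)$ for all $u\ge0$, the lemma follows with $J=\mathbb E\big[\mathbb E[\eta\mid V]^2\big]$. ∎

*Proof of Theorem 1.* Lemma 2 with $s=\alpha-1$ gives

$$\tfrac12N^2\,\mathrm{cap}(\kappa(n))\sim\Gamma(\alpha)N^2L.\tag{9}$$

**Upper bound.** Take $F=F_n$, of degree $d$. By Lemma 1, $\mathcal M(N,n)$ is at most the number of distinct vectors $\sum_{l<n}x_lv_l$.

Choose $d$ of the vectors $v_0,\dots,v_{n-1}$ to form a matrix $E$ with $|\det E|$ maximal. The Cauchy–Binet formula gives $|\det E|\le\Delta_n^{1/2}$. By Cramer's rule, each $v_l$ lies in $E[-1,1]^d$. So all the sums lie in $E[-nQ,nQ)^d$, which contains exactly $(2nQ)^d|\det E|$ integer points. By (7) and Lemma 5(iii),

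$$\log\mathcal M(N,n)\le\tfrac12N^2\,\mathrm{cap}(\kappa(n))+o(N^2).$$

**Lower bound.** Let $H_k$ be the entropy of $\sum_{l<k}x_lz^l\bmod(z-1)^N$. It is nondecreasing in $k$, since adding an independent term cannot lower entropy. Also $H_n=\mathcal H(N,n)$.

Put $k_0=\lceil N^2L^{10}\rceil$, fix $k$ with $k_0\le k\le n/2$, and take $F=F_{2k}$, of degree $d$. Let $\xi_l$ be $x_l$ normalized to mean $0$ and variance $1$. Let $\gamma_l$ be independent standard Gaussians, independent of the input, and set

$$S_j=\sum_{l<j}\xi_lv_l,\qquad Z_j=\sum_{l<j}\gamma_lv_l,\qquad Y=S_{2k}-S_k.$$

Lemma 4, applied at length $2k$, shows that $H_k=H(S_k)$ and $H_{2k}=H(S_{2k})$. By data processing,

$$\begin{aligned}H_{2k}-H_k=I(Y;S_k+Y)&\ge I(Y;S_k+Y+Z_k)\\&=h(S_k+Z_k+Y)-h(S_k+Z_k)\\&\ge h(Z_k+Y)-h(Z_k)-\tfrac d2\log2.\end{aligned}\tag{10}$$

In the last step, we dropped the independent term $S_k$ from the first entropy. We bounded the second by that of a Gaussian with the same covariance $2\Sigma_k$.

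For $k\le j<2k$, let $t_j^2=v_j^{\mathsf T}\Sigma_j^{-1}v_j$. Lemma 5(i), Lemma 5(iii) and (5) give

$$\log(1+t_j^2)\le\frac{\log\Delta_k}{k-d}\le\frac{\log\Delta_{2k}}{k-d}=O\Big(\frac{N^2L}k\Big).$$

Hence $t_j=o(1)$ uniformly, and

$$\sum_{k\le j<2k}t_j^3=O\big(k(N^2L/k)^{3/2}\big)=O(N^2L^{-3}).$$

For each such $j$, apply Lemma 6 with $U=\sum_{j<l<2k}\xi_lv_l$, $Z=Z_j$ and $v=v_j$, once for $\xi_j$ and once for $\gamma_j$. Replacing $\xi_j$ by $\gamma_j$ changes the entropy by $O(t_j^3)$. Summing over $j$ gives

$$h(Z_k+Y)=h(Z_{2k})+O(N^2L^{-3}).$$

Now $h(Z_{2k})-h(Z_k)=\frac12\log(\Delta_{2k}/\Delta_k)$. Combining (10), Lemma 5(ii) and (7), we obtain

$$\begin{aligned}H_{2k}-H_k&\ge\frac{\log2}2N^2\|g_{\kappa(2k)}\|^2-O(N^2L^{-3})\\&\ge\frac{N^2}2\big(\mathrm{cap}(\kappa(4k))-\mathrm{cap}(\kappa(2k))\big)-O(N^2L^{-3}).\end{aligned}$$

The second line uses (5) and $\kappa(4k)=\kappa(2k)+\log2$.

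Sum over the $O(L)$ values $k=2^ik_0\le n/2$. The last of them has $4k>n$, so

$$H_n\ge\frac{N^2}2\big(\mathrm{cap}(\kappa(n))-\mathrm{cap}(\kappa(2k_0))\big)-o(N^2).$$

Since $\kappa(2k_0)=O(\log L)$, Lemma 2 gives $\mathrm{cap}(\kappa(2k_0))=o(L)$. Together with (9), the upper bound and $\mathcal H\le\log\mathcal M$, this proves the theorem. ∎

**Remark 4.1.** Since $-\log(1-u)>u$, we have $\Gamma(\alpha)<(\alpha-1)/2$ for every $\alpha>2$. For example, $\Gamma(3)\approx0.869$, while the volume prediction is $1$. As $\alpha\downarrow2$, the prediction tends to $1/2$ but $\Gamma(\alpha)$ tends to $0$. The leading term depends on neither the alphabet nor the input law.

Theorem 1 also counts solutions of the Prouhet–Tarry–Escott equations when the degree is a power of the range.

**Corollary 1.** *Let $n=N^{\alpha+o(1)}$ with $\alpha>2$ fixed. For all but an $o(1)$ fraction of the subsets of $\{0,\dots,n-1\}$, the number of subsets with the same power sums of degrees $0,\dots,N-1$ is $2^nN^{-(\Gamma(\alpha)+o(1))N^2}$.*

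*Proof.* Take uniform binary inputs, and let $e^{-T}$ be the probability of the state that occurs. For $u\ge0$, we have $\mathbb P(T>\log\mathcal M+u)\le e^{-u}$. Since $\mathbb ET=\mathcal H$, it follows that

$$\mathbb E|T-\log\mathcal M|\le\log\mathcal M-\mathcal H+2=o(N^2L).$$

The number in question is $2^ne^{-T}$, so Markov's inequality finishes the proof. ∎

## 5 Exact recall analysis

In this section, we study the transition at $\alpha=2$. Random inputs remain recoverable for almost a factor $\log N$ beyond the range $n\le cN^2$ of [6].

**Theorem 2 (Exact recall).** *Fix $Q\ge2$ and a nonconstant law on $\{0,\dots,Q-1\}$. Let the input be i.i.d. with this law, and run any of the five methods in exact arithmetic.*

*(i) There are a constant $c_0>0$ and a deterministic decoder, neither depending on the law, such that the following holds for large $N$. If*

$$N\le n\le c_0\frac{N^2\log N}{(\log\log N)^5},$$

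*then the decoder recovers the entire input from $N,n,Q$ and the state, with probability at least $1-1/N$. It runs in time polynomial in $n$.*

*(ii) Fix $\varepsilon>0$. If $n\ge\varepsilon N^2\log N$, then the success probability of every decoder tends to $0$ as $N\to\infty$.*

Here $\kappa(n)=O(\log L)$ in part (i), so we need a lower bound on $\mathrm{cap}$ in the range where Lemma 2 gives only $o(L)$.

**Lemma 7.** *For $\kappa\ge1$, we have*

$$\mathrm{cap}(\kappa)\ge\frac{cL}{\log L},\qquad\|g_\kappa\|^2\ge\frac{cL}{(\kappa\log L)^2},$$

*with an absolute constant $c>0$.*

*Proof.* Let $p(r)$ be the least prime factor of $r>1$. Join each $q\in\mathcal S$ to $1$ by repeatedly removing the least prime factor.

The edge from $r$ to $r/p(r)$ is used only by integers $q=rr'$ in which all prime factors of $r'$ are below $p(r)$. Their total weight $\sum1/\varphi(q)$ is at most

$$\frac1{\varphi(r)}\prod_{p<p(r)}\frac p{p-1}\le\frac{C\log p(r)}{\varphi(r)}.$$

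Let $g(1)=1$. Telescoping along these paths and applying Cauchy–Schwarz gives

$$\langle1-g,1\rangle^2\le C\langle g,\mathcal Dg\rangle\sum_{r\in\mathcal S,\ r>1}\frac{\log p(r)}{\varphi(r)}.$$

By Mertens' estimates, the last sum is at most

$$\sum_{p\le K}\frac{\log p}{p-1}\prod_{p<p'\le K}\frac{p'}{p'-1}\le CL\sum_{p\le K}\frac1p\le CL\log L.$$

Also $\langle g,1\rangle^2\le CL\|g\|^2$. Adding the two bounds gives

$$L^2\le CL\log L\,\langle g,(1+\mathcal D)g\rangle,$$

which proves the first claim.

Pairing (4) with the constant function gives $\kappa\langle g_\kappa,1\rangle=\mathrm{cap}(\kappa)$. The second claim now follows from $\langle g_\kappa,1\rangle^2\le CL\|g_\kappa\|^2$. ∎

*Proof of Theorem 2.* (i) By Lemmas 1 and 4 with $k=n$, we can compute $X\bmod\widetilde F$. If $\deg\widetilde F\ge n$, this is $X$ and we are done. Otherwise $F_n\mid\widetilde F$, and we form the determinants $\Delta_k$ for $\widetilde F$.

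The function $m(m-1)$ is nondecreasing on the nonnegative integers. So Lemma 5(i), Lemma 5(ii), (7) and Lemma 7 give

$$\log\frac{\Delta_{n+1}}{\Delta_n}\ge\frac1n\log\frac{\Delta_{2n}}{\Delta_n}\ge\frac{cN^2L}{n(\log L)^4}\ge3\log L,$$

provided that $c_0$ is small enough.

Among real polynomials of degree at most $n$, let $\Pi$ be the orthogonal projection onto the multiples of $\widetilde F$. Put $w=\Pi z^n=\sum_lw_lz^l$. The norm of $w$ is the largest coefficient of $z^n$ in a multiple of norm one. Hence, by Lemma 5(i),

$$\|w\|^2=\Delta_n/\Delta_{n+1}\le L^{-3}.$$

We recover $x_{n-1},x_{n-2},\dots,x_0$ in this order. Suppose that all $x_l$ with $l>j$ are known. Then

$$P_j=z^{n-j}\sum_{l\le j}x_lz^l$$

is known modulo $\widetilde F$, so $P_j-\Pi P_j$ is known. Let $b_j$ be its coefficient of $z^n$. Since $\Pi$ is self-adjoint,

$$x_j=b_j+\sum_{l\le j}w_{l+n-j}\,x_l.$$

The state also gives the empirical mean $\bar x=X(1)/n$. The decoder returns the integer nearest to $b_j+\bar x\sum_{l\le j}w_{l+n-j}$, and stops with failure if it lies outside $\{0,\dots,Q-1\}$.

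The error before rounding is $\sum_{l\le j}w_{l+n-j}(x_l-\bar x)$. This is a linear form in $x$ whose coefficients sum to zero and have norm at most $\|w\|$. It therefore has mean zero. By Hoeffding's inequality, its absolute value reaches $1/2$ with probability at most $2\exp(-L^3/(2Q^2))$.

If none of these $n$ events occurs, every step is correct. Their total probability is at most $1/N$ for large $N$. All computations are rational linear algebra of polynomial size.

(ii) Let $p_*<1$ be the largest probability of a symbol. Any decoder succeeds with probability at most $\mathcal M(N,n)\,p_*^n$. Choose $\alpha>2$ so close to $2$ that

$$\Gamma(\alpha)<\tfrac\varepsilon2\log(1/p_*).$$

By Lemma 1, $\mathcal M$ is nondecreasing in $n$. So for $\varepsilon N^2L\le n\le N^\alpha$ and large $N$, Theorem 1 gives $\mathcal M(N,n)\le p_*^{-n/2}$.

For $n>N^\alpha$, counting the possible power sums gives $\mathcal M(N,n)\le(Qn)^{N^2}=e^{o(n)}$. In both cases the success probability tends to $0$. ∎

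**Remark 5.1.** Exact arithmetic here needs only finite precision. By the formulas in Lemma 1, each $c_j^{n+1}/\sqrt{2j-1}$ is a ratio of integers of $O(N\log n)$ bits. At the largest length in Theorem 2(i), the whole state thus occupies $O(n(\log\log n)^5)$ bits. This is consistent with the bounds of [12, 17]. Our results make no claim of recall at a fixed floating-point precision.

**Remark 5.2.** Theorem 2 does not determine the power of $\log\log N$ in the recall threshold. It also concerns random inputs. We do not decide whether *all* binary inputs can be distinguished when $N=o(\sqrt n)$.

## 6 Conclusion

We studied the information held by discretized HiPPO-LegS for inputs over a fixed alphabet, in exact arithmetic. The state determines derivatives of the input polynomial at many roots of unity, and their orders are governed by a divisibility network. Solving this network gave the leading term of the capacity for $n=N^{\alpha+o(1)}$ with $\alpha>2$ (Theorem 1). The same structure gave a polynomial-time decoder for i.i.d. inputs whose range of lengths is optimal within a power of $\log\log N$ (Theorem 2).
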